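# Acceleration without a potential: optimal rates for dual splitting with sectorial and $n$-cyclically monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in M(x)+A^TN(Ax)$ in Euclidean spaces, assuming that it has a primal-dual solution. The strongly monotone operator $M$ is accessed through its inverse, and $N$ through its resolvent. After $k$ steps, Gabay's method has primal error $O(1/\sqrt k)$, and for subdifferentials the fast dual proximal gradient method achieves $O(1/k)$. We show that if $M$ and $N$ are sectorial with angle $\theta\in(0,\pi/2)$, then momentum of fractional order achieves $O(k^{-(1-\theta/\pi)})$. No deterministic method has a better dimension-free rate. In particular, the optimal rate for $n$-cyclically monotone operators is $k^{-(1-1/n)}$, and for general monotone operators Gabay's method cannot be accelerated.

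*Keywords:* Dual-based methods, Monotone operators, Cyclic monotonicity, Acceleration, Oracle complexity

## 1. Introduction

This paper studies the global rate of convergence of dual splitting methods for the sum of two monotone operators, one of them strongly monotone. The basic scheme is due to Gabay [12], and Tseng [25] applied it to decomposition in convex programming and variational inequalities. Its averaged primal iterates converge at the rate $O(1/\sqrt k)$. When both operators are subdifferentials, Beck and Teboulle [5] accelerated the scheme. Their fast dual proximal gradient method (FDPG) has primal rate $O(1/k)$. The analysis rests on the dual objective function, and so says nothing about Gabay's original problem, which has no objective.

A classical scale joins the two settings. Monotonicity is 2-cyclic monotonicity, and a maximal monotone operator is a subdifferential exactly when it is $n$-cyclically monotone for every $n$ [23]. We ask how much of this structure acceleration needs. The answer depends on an angle $\theta$ that measures the asymmetry of the operators (Definition 2.1). The table gives the optimal dimension-free primal error of deterministic methods after $k$ evaluations of the inverse of the strongly monotone operator.

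| Both operators are | Optimal order | Attained by |
|---|---|---|
| monotone | $k^{-1/2}$ | Gabay's method |
| $n$-cyclically monotone, $n\ge3$ | $k^{-(1-1/n)}$ | Theorem 4.3 |
| $\theta$-sectorial, $0<\theta<\pi/2$ | $k^{-(1-\theta/\pi)}$ | Theorem 4.3 |
| subdifferentials | $k^{-1}$ | FDPG |

Theorem 4.4 proves all four lower bounds. Thus every angle below $\pi/2$ improves the exponent, even for nonlinear and set-valued operators. The same method applies to variational inequalities with a Lipschitz, strongly monotone, $\theta$-sectorial map of condition number $\kappa$. It reaches relative accuracy $\delta$ in $O(\kappa^{\pi/(2\pi-2\theta)}\log(1/\delta))$ evaluations, which is optimal in the same sense.

For unconstrained *linear* equations, the dependence of polynomial acceleration on the shape of the spectrum is classical [11,20], and it has been used for quadratic games and local convergence [2]. For nonlinear monotone operators, anchoring gives the optimal $O(1/k)$ rate for the residual [10,13,22], but this yields only $O(1/\sqrt k)$ for the primal error. The methods of [8] accelerate an explicitly given gradient part and leave the remainder unaccelerated. A primal rate $O(1/k)$ is available from resolvents of the strongly monotone operator [6], which is a stronger oracle than Gabay's. Sectorial and $n$-cyclically monotone operators go back to [1,3]. We know of no earlier accelerated rate for these nonlinear classes.

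Our analysis follows the multiplier approach of Zames and Falb [26], brought to optimization in [15]. For vector-valued nonlinearities those multipliers require a potential [24]. The main new ingredient is a replacement for them (Lemma 3.1). We prove it by extending a trajectory to a half-plane, in the spirit of [7].

*Outline.* Section 2 presents the model and some examples. Section 3 proves the multiplier inequality and describes the method. Section 4 establishes the upper and lower bounds. Standard facts on monotone operators can be found in [4].

## 2. The model and examples

Consider the problem

$$\text{(P)}\qquad 0\in M(x)+A^TN(Ax).$$

Here $M$ and $N$ are maximal monotone operators on Euclidean spaces $\mathbb E$ and $\mathbb V$, the operator $M$ is $\sigma$-strongly monotone, and $A:\mathbb E\to\mathbb V$ is linear and nonzero. We assume that there is a pair $(x^*,y^*)$ with

$$A^Ty^*\in M(x^*),\qquad -y^*\in N(Ax^*).$$

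A *call* is one evaluation of $M^{-1}$. Our method uses $O(1)$ resolvents of $N$ and products with $A$ and $A^T$ per call. The lower bound allows complete knowledge of $N$ and $A$.

Write $J_T=(I+T)^{-1}$ and $\Sigma_\theta=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\theta\}$. Inner products are extended to complex vectors, linearly in the first argument.

**Definition 2.1.** Let $\theta\in[0,\pi/2]$. A maximal monotone operator $T$ is *$\theta$-sectorial* if, for almost every $z$, the Jacobian $J=DJ_T(z)$ satisfies $\langle(I-J)v,Jv\rangle\in\Sigma_\theta$ for all complex vectors $v$.

The pairs $(Jv,(I-J)v)$ form the tangent space of the graph of $T$, so the condition is local and is invariant under translations of the graph.

Recall that $T$ is *$n$-cyclically monotone* if $\sum_{j=1}^n\langle u_j,x_j-x_{j+1}\rangle\ge0$ whenever $u_j\in T(x_j)$ and $x_{n+1}=x_1$. Reversing the cycle shows that $T^{-1}$ then has the same property. The linear case of part (d) below is due to Asplund [1].

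**Lemma 2.1.** *Let $T$ be maximal monotone.*

(a) *$T$ is $\theta$-sectorial if and only if $T^{-1}$ is.*

(b) *If $T$ is a Lipschitz map, it is $\theta$-sectorial if and only if $\langle DT(x)v,v\rangle\in\Sigma_\theta$ for almost all $x$ and all complex $v$.*

(c) *If $T$ is $\theta$-sectorial and $0<\nu<1$, then $(T+\nu I)^{-1}$ is Lipschitz and $\theta$-sectorial.*

(d) *If $T$ is $n$-cyclically monotone, then it is $\pi/n$-sectorial. For affine maps the converse holds.*

**Proof.** Part (a) follows from $J_{T^{-1}}=I-J_T$. For (b), use the bi-Lipschitz change of variables $z=x+T(x)$, under which $I-J=DT(x)J$.

For (c), the Lipschitz map $S=(T+\nu I)^{-1}$ sends $z-(1-\nu)J_T(z)$ to $J_T(z)$, and the former expression is a bi-Lipschitz bijection in $z$. For $w=(I-J)v+\nu Jv$ we obtain
$$\langle DS\,w,w\rangle=\langle Jv,(I-J)v\rangle+\nu\|Jv\|^2\in\Sigma_\theta .$$

For (d), differentiation shows that the tangent space is $n$-cyclically monotone. The case $n=2$ is then immediate. For $n\ge3$ and $\zeta=e^{\pm2\pi i/n}$, test the cyclic inequality with $x_j=\operatorname{Re}(\zeta^jJv)$ and $u_j=\operatorname{Re}(\zeta^j(I-J)v)$. This gives
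$$\operatorname{Re}\big[(1-\bar\zeta)\langle(I-J)v,Jv\rangle\big]\ge0 .$$
Since $\arg(1-\bar\zeta)=\pm(\pi/2-\pi/n)$, the claim follows.

Conversely, for an affine map with linear part $Q$, the discrete Fourier transform writes the cyclic sum as a sum of terms $\operatorname{Re}[(1-\zeta)\langle Qv,v\rangle]$ with $\zeta^n=1$. Each is nonnegative because $1-\zeta\in\Sigma_{\pi/2-\pi/n}$. □

**Example 2.1** (*Convex minimization*). Subdifferentials are $0$-sectorial by Lemma 2.1(d). With $M=\partial f$ and $N=\partial g$, problem (P) is the model of [5].

**Example 2.2** (*Variational inequalities*). If $N$ is the normal cone of a closed convex set, only the angle of $M$ matters. Every maximal monotone $M$ is $\pi/2$-sectorial.

**Example 2.3** (*Resource allocation with interactions*). Let $\Phi$ be a differentiable Lipschitz cost map with Jacobian $J$. Suppose that the off-diagonal absolute sums in row $i$ and in column $i$ are at most $\vartheta J_{ii}$, where $0<\vartheta<1$. With $D=\operatorname{diag}J$ we have $|\langle(J-D)v,v\rangle|\le\vartheta\langle Dv,v\rangle$. Hence $\Phi$ is $(\arcsin\vartheta)$-sectorial, however much its diagonal entries vary. Asymmetric link costs in a congested network are a typical instance.

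## 3. A fractional dual splitting method

### 3.1. The dual problem and its properties

The dual of (P) is

$$\text{(D)}\qquad 0\in F(y)+G(y),\qquad F(y)=AM^{-1}(A^Ty),\quad G(y)=-N^{-1}(-y).$$

The map $F$ is monotone and Lipschitz with constant $L=\|A\|^2/\sigma$, and $y^*$ solves (D). If $s\in F(y)+G(y)$ and $x=M^{-1}(A^Ty)$, then $s=Ax-z$ with $-y\in N(z)$. The strong monotonicity of $M$ and the monotonicity of $N$ give

$$\sigma\|x-x^*\|^2\le\langle y-y^*,A(x-x^*)\rangle\le\langle y-y^*,s\rangle. \tag{3.1}$$

We work under the following assumption, which holds for (D) when $M$ and $N$ are $\theta$-sectorial.

**Assumption S.** The angle satisfies $0<\theta<\pi/2$. The map $F$ is monotone and $L$-Lipschitz on $\mathbb V$, and $G$ is maximal monotone. Each is a finite sum of operators $y\mapsto BS(B^Ty)$, with $B$ linear and $S$ $\theta$-sectorial.

Put $T=F+G$, which is maximal monotone. Adding $\mu(\cdot-q)$ to $G$, with $\mu\ge0$, preserves Assumption S and the constant $L$. A resolvent of the new operator costs one resolvent of $G$.

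The order of our method is

$$a=2-\frac{2\theta}{\pi}\in(1,2).$$

Until Section 4.3, the positive constants $c$, $K$ and those implicit in $O(\cdot)$ depend only on $\theta$. We identify a Fourier symbol with the operator of multiplication by it, using the kernel $e^{-i\omega t}$ for both functions and sequences. For a parameter $\varepsilon\in(0,1]$, define

$$\Pi(\omega)=\sqrt{\varepsilon^2+\omega^2\sin^2\theta}-i\omega\cos\theta,\qquad \rho(\omega)=\sqrt{\varepsilon^2+\omega^2}.$$

Then $|\Pi|=\rho$ and $\Pi\in\Sigma_{\pi/2-\theta}$.

For a gradient field, acceleration exploits the fact that $\langle\nabla f(u),\dot u\rangle$ is a total derivative. The next lemma takes the place of this fact.

**Lemma 3.1.** *Let $S$ be a Lipschitz $\theta$-sectorial map with $S(0)=0$. For a vector-valued $X\in H^1(\mathbb R)$, put $Y(t)=e^{\varepsilon t}S(e^{-\varepsilon t}X(t))$. Then*

$$\int_{\mathbb R}\langle Y,\Pi X\rangle\,dt\ge0 .$$

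**Proof.** Mollifying $S$ and subtracting its value at $0$ preserves the hypotheses, since $\Sigma_\theta$ is convex. By dominated convergence and density, we may therefore assume that $S$ is smooth and that $\hat X$ is smooth with compact support.

Extend $X$ to the half-plane $\tau\ge0$ by

$$\hat U(\omega,\tau)=e^{-\tau\ell(\omega)}\hat X(\omega),\qquad \ell=\frac{\operatorname{Re}\Pi-\varepsilon\cos\theta}{\sin\theta}.$$

The function $\ell$ is even, is bounded below by a positive number, and satisfies

$$(\omega^2+\varepsilon^2-\ell^2)\sin\theta=2\varepsilon\ell\cos\theta. \tag{3.2}$$

Let $V=e^{\varepsilon t}S(e^{-\varepsilon t}U)$, $U_1=(\partial_t-\varepsilon)U$ and $U_2=\partial_\tau U$. With $J=DS(e^{-\varepsilon t}U)$, the chain rule gives $(\partial_t-\varepsilon)V=JU_1$ and $\partial_\tau V=JU_2$.

The number $\zeta=\langle J(U_1+iU_2),U_1+iU_2\rangle$ lies in $\Sigma_\theta$, so $\sin\theta\operatorname{Re}\zeta+\cos\theta\operatorname{Im}\zeta\ge0$. Written out, this is

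$$\big\langle(\partial_t-\varepsilon)V,\ U_1\sin\theta-U_2\cos\theta\big\rangle+\big\langle\partial_\tau V,\ U_2\sin\theta+U_1\cos\theta\big\rangle\ge0 .$$

Integrate over the half-plane and move the derivatives off $V$. This is legitimate because $V\in H^1$ and all derivatives of $U$ are square integrable.

In the interior, $V$ is paired with the image of $U$ under the symbol

$$-(i\omega+\varepsilon)\big[(i\omega-\varepsilon)\sin\theta+\ell\cos\theta\big]+\ell\big[(i\omega-\varepsilon)\cos\theta-\ell\sin\theta\big],$$

which vanishes by (3.2). On the boundary, $Y$ is paired with $-(U_2\sin\theta+U_1\cos\theta)$. This is the image of $X$ under the symbol $\ell\sin\theta-(i\omega-\varepsilon)\cos\theta=\Pi$. □

We need a version for finitely many iterates. For $|\omega|\le\pi$, let

$$\Delta(\omega)=1-e^{-\varepsilon-i\omega},\qquad P(\omega)=|\Delta(\omega)|^2\sum_{m\in\mathbb Z}\frac{1}{\overline{\Pi(\omega+2\pi m)}\,\big(1+\Pi(\omega+2\pi m)\big)} .$$

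On this range $\rho\le4$, $c\rho\le|\Delta|\le K\rho$ and $\Delta=(\varepsilon+i\omega)(1+O(\rho))$. Each denominator equals $\bar\Pi+|\Pi|^2$, so every term of the series lies in $\Sigma_{\pi/2-\theta}$. The terms with $m\ne0$ sum to $O(1)$. The term with $m=0$ has modulus at least $1/(\rho(1+\rho))$. Consequently,

$$P=\Pi+O(\rho^2),\qquad c\rho\le\operatorname{Re}P\le|P|\le K\rho. \tag{3.3}$$

Since $\rho\ge\varepsilon$, the operator $P$ is coercive on $\ell^2(\mathbb Z)$. By the Lax–Milgram lemma, every square summable sequence $(X_t)_{t\le k}$ has a unique extension in $\ell^2(\mathbb Z)$ such that

$$(PX)_t=0\qquad\text{for all }t>k.$$

We call it the *completion*. It depends linearly and continuously on the data. It also commutes with linear maps applied to each term, because $P$ is scalar.

**Lemma 3.2.** *Suppose that Assumption S holds. Let $\bar s\in T(\bar y)$, and let $s_t\in T(y_t)$ for $t\le k$, with $(y_t,s_t)$ constant for $t\le0$. Put $Y_t=e^{\varepsilon t}(y_t-\bar y)$, and let $X$ be the completion of $(e^{\varepsilon t}(s_t-\bar s))_{t\le k}$. Then*

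$$\sum_{t\le k}\langle Y_t,(PX)_t\rangle\ge0. \tag{3.4}$$

**Proof.** First let $S$ and $Y$ be as in Lemma 3.1, but assume only that $X\in L^2(\mathbb R)$. The function $X^\circ=(1+\Pi)^{-1}X$ belongs to $H^1$, and $X-X^\circ=\Pi X^\circ$. Let $Y^\circ$ correspond to $X^\circ$. The monotonicity of $S$ and Lemma 3.1 give

$$\int\Big\langle Y,\frac{\Pi}{1+\Pi}X\Big\rangle dt=\int\langle Y,X-X^\circ\rangle\,dt\ge\int\langle Y^\circ,\Pi X^\circ\rangle\,dt\ge0 .$$

Apply this to $X(t)=\sum_jX_j\phi(t-j)$, where $(X_j)\in\ell^2(\mathbb Z)$ and $\phi(t)=e^{\varepsilon t}\mathbf 1_{[0,1)}(t)$. Then $Y(t)=\sum_jY_j\phi(t-j)$ with $Y_j=e^{\varepsilon j}S(e^{-\varepsilon j}X_j)$. Since

$$|\hat\phi(\omega+2\pi m)|^2=\frac{e^{2\varepsilon}|\Delta(\omega)|^2}{|\Pi(\omega+2\pi m)|^2},$$

Parseval's identity yields

$$\sum_{j\in\mathbb Z}\langle Y_j,(PX)_j\rangle\ge0. \tag{3.5}$$

Next suppose that $T$ is a single $\theta$-sectorial operator, translated so that $(\bar y,\bar s)=(0,0)$. By Lemma 2.1(c), inequality (3.5) applies to $S=(T+\nu I)^{-1}$, which maps $s_t+\nu y_t$ to $y_t$. Take for $X$ the completion of $(e^{\varepsilon t}(s_t+\nu y_t))_{t\le k}$. The terms with $j>k$ vanish, and letting $\nu\to0$ gives (3.4).

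Finally, the left-hand side of (3.4) is bilinear in the sequences $(y_t-\bar y)$ and $(s_t-\bar s)$, with scalar coefficients. The inequality therefore passes from $S$ to $BS(B^T\cdot)$, and to sums of such operators. □

### 3.2. The algorithm

The method uses constants $\beta\in(0,1]$, $\eta\in(0,1/5]$ and $K_0\ge1$. They depend only on $\theta$ and are fixed in Section 4.1. The stepsize is $\gamma=\eta/L$. With $r=e^{-2\varepsilon}$, define momentum weights by

$$h(\zeta)=\sum_{j\ge0}h_j\zeta^j=\frac{1+\beta(1-r\zeta)^{1-a}+\beta^2(1-r\zeta)^{-a}}{1+\beta+\beta^2}.$$

We have $h_0=1$ and $h_j\ge0$. Apart from the damping factor $r^j$, the weights grow like $j^{a-1}$, as in a discrete fractional integral of order $a$ [16]. Constant weights would correspond to the gradient method, and linear growth to Nesterov's method.

The value $h(1)$ is continuous in $\varepsilon$, is less than $2$ at $\varepsilon=1$, and is at least $\beta^2(2\varepsilon)^{-a}/3$. So for every $\lambda>2\gamma$ we can choose $\varepsilon\in(0,1]$ such that

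$$\gamma h(1)=\lambda,\qquad 1/\varepsilon\le K(\lambda/\gamma)^{1/a}. \tag{3.6}$$

The following routine approximates the long proximal step $J_{\lambda T}(p)$ by steps of size $\gamma$.

> **Fractional Momentum (FM)**
>
> **Input:** $T=F+G$, a point $p$, a number $\lambda>2\gamma$, and a pair with $s_0\in T(y_0)$.
>
> **Step 0.** Choose $\varepsilon$ by (3.6). Set $d=y_0+\lambda s_0-p$, and $s_t=s_0$ for $t<0$.
>
> **Step $t$** ($t\ge1$). With $m_t=r^t(1+(1-r)t)$, compute
> $$\begin{aligned}v_t&=p+m_td-\gamma\sum_{j\ge1}h_js_{t-j},\\ w_t&=v_t-\gamma s_{t-1},\\ y_t&=J_{\gamma G}\big(v_t-\gamma F(w_t)\big),\\ s_t&=F(y_t)-F(w_t)+(v_t-y_t)/\gamma .\end{aligned}$$

By construction $s_t\in T(y_t)$. Feeding back such exact residuals is in the manner of [17]. For problem (D), the third line is a step of Gabay's type:

$$u_t=M^{-1}(A^Tw_t),\qquad z_t=J_{N/\gamma}(Au_t-v_t/\gamma),\qquad y_t=v_t-\gamma(Au_t-z_t).$$

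FM turns a small residual into a small distance. The outer recursion turns a small distance back into a small residual, with no logarithmic loss. It is related to the accumulative regularization of [14].

> **Fractional Dual Splitting: $\mathrm{FDS}(T,p,\lambda)$**
>
> If $\lambda\le2\gamma$, return $y=J_{\lambda G}(p-\lambda F(p))$ and $s=F(y)-F(p)+(p-y)/\lambda$. Otherwise:
>
> 1. Compute $(y_0,s_0)=\mathrm{FDS}(T,p,\lambda/2)$.
> 2. Run FM with input $(T,p,\lambda,y_0,s_0)$ for $\lceil\varepsilon^{-1}\ln(384K_0)\rceil$ steps. Let $p'$ be its last iterate $y_t$.
> 3. Compute $(y,s')=\mathrm{FDS}\big(T+\lambda^{-1}(\cdot-p),\,p',\,\lambda/64\big)$, where the new term is added to $G$.
> 4. Return $y$ and $s=s'-(y-p)/\lambda$.

## 4. Rate of convergence analysis

We first show that FM converges linearly and then derive the primal rate. We end by comparing FDS with all deterministic methods.

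### 4.1. Linear convergence of the inner routine

Let $H$ be the causal convolution with weights $e^{\varepsilon j}h_j$. Its symbol is

$$H=\frac{1+\beta\Delta^{1-a}+\beta^2\Delta^{-a}}{1+\beta+\beta^2},\qquad |H|\le K\rho^{-a}.$$

The next lemma is where the value of $a$ comes from.

**Lemma 4.1.** *There is $\beta\in(0,1]$, depending only on $\theta$, such that*

$$\operatorname{Re}(P\bar H)\ge c\,(\rho+\varepsilon\rho^{-a})\qquad(|\omega|\le\pi,\ 0<\varepsilon\le1).$$

**Proof.** By symmetry let $\omega\ge0$. Write $\varepsilon+i\omega=\rho e^{i\psi}$ and $\Pi=\rho e^{-i\chi}$, so that $\chi=\arcsin(\cos\theta\sin\psi)$. By (3.3), for $b\in\{a-1,a\}$,

$$P\,\overline{\Delta^{-b}}=\rho^{1-b}\big(e^{i(b\psi-\chi)}+O(\rho)\big).$$

Both $(a-1)\psi$ and $\chi$ lie in $[0,\pi/2-\theta]$. Hence $\cos((a-1)\psi-\chi)\ge\sin\theta$.

Since $0\le d\chi/d\psi\le1$, the function $a\psi-\chi$ has derivative at least $a-1$. It equals $0$ at $\psi=0$, and it equals $a\pi/2-(\pi/2-\theta)=\pi/2$ at $\psi=\pi/2$. Therefore

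$$\cos(a\psi-\chi)\ge\sin\big((a-1)(\pi/2-\psi)\big)\ge(a-1)\cos\psi=(a-1)\varepsilon/\rho .$$

Adding the three contributions, with constants independent of $\beta$, we obtain

$$(1+\beta+\beta^2)\operatorname{Re}(P\bar H)\ge c\rho+\beta\rho^{2-a}(\sin\theta-K\rho-K\beta)+\beta^2(a-1)\varepsilon\rho^{-a}.$$

Choose $\beta$ so that $K\beta\le\sin\theta$ and $4K\beta\le c/2$. As $\rho^{2-a}\le4$, the first two terms sum to at least $c\rho/2$. □

**Theorem 4.1.** *There are $\eta\in(0,1/5]$ and $K_0\ge1$, depending only on $\theta$, such that under Assumption S the iterates of FM satisfy*

$$\|y_k-J_{\lambda T}(p)\|\le K_0e^{-\varepsilon k}\|d\|\qquad(k\ge1).$$

**Proof.** For $t\ge1$ let $e_t=\gamma(F(y_t)-F(w_t))$. Then $y_t=v_t-\gamma s_t+e_t$, and so $y_t-w_t=e_t-\gamma(s_t-s_{t-1})$. Since $\|e_t\|\le\eta\|y_t-w_t\|$, it follows that

$$\|e_t\|\le2\eta\gamma\|s_t-s_{t-1}\|. \tag{4.1}$$

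For $t\le0$ set $y_t=y_0$, $m_t=1$ and $e_t=0$. By (3.6) and the definition of $d$, for every $t\le k$,

$$y_t=p+m_td-\gamma\sum_{j\ge0}h_js_{t-j}+e_t .$$

Let $\bar y=J_{\lambda T}(p)$ and $\bar s=(p-\bar y)/\lambda\in T(\bar y)$, and define $X$ and $Y$ as in Lemma 3.2. Put $D_t=e^{\varepsilon t}m_td$ for all $t$. Put $E_t=e^{\varepsilon t}e_t$ for $t\le k$, and $E_t=0$ for $t>k$. As $H$ is causal,

$$Y_t=-\gamma(HX)_t+D_t+E_t\qquad(t\le k). \tag{4.2}$$

Because $(PX)_t=0$ for $t>k$, inequality (3.4) becomes an inequality in $\ell^2(\mathbb Z)$:

$$\gamma\langle HX,PX\rangle\le\langle D,PX\rangle+\langle E,PX\rangle. \tag{4.3}$$

Define

$$\|X\|_*^2=\int_{-\pi}^{\pi}(\rho+\varepsilon\rho^{-a})\|\hat X\|^2d\omega .$$

By Lemma 4.1, the left-hand side of (4.3) is at least $c\gamma\|X\|_*^2$. Below we repeatedly use $\int_{-\pi}^\pi\rho^{-b}d\omega\le K\varepsilon^{1-b}$ for $b\in\{a,3,4-a\}$.

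The sequence $(m_t)$ is the convolution of $((1-r)^2(j+1)r^j)_{j\ge0}$ with the indicator of $\{t\le0\}$. Hence $\hat D=(1-r)^2\Delta^{-2}\bar\Delta^{-1}d$, and $\|\hat D\|\le K\varepsilon^2\rho^{-3}\|d\|$. The Cauchy–Schwarz inequality gives

$$|\langle D,PX\rangle|\le K\|X\|_*\|d\|\Big(\varepsilon^3\int_{-\pi}^\pi\rho^{a-4}d\omega\Big)^{1/2}\le K\varepsilon^{a/2}\|d\|\,\|X\|_* .$$

By (4.1), $\|E_t\|\le2\eta\gamma\|X_t-e^\varepsilon X_{t-1}\|$. The symbols $1-e^{\varepsilon-i\omega}$ and $P$ are both $O(\rho)$, and $\rho^2\le4\rho$. Thus $\|E\|\le K\eta\gamma\|X\|_*$ and $\|PX\|\le K\|X\|_*$.

Substituting into (4.3), we obtain

$$c\gamma\|X\|_*^2\le K\varepsilon^{a/2}\|d\|\,\|X\|_*+K\eta\gamma\|X\|_*^2,$$

with constants independent of $\eta$. Fix $\eta\le1/5$ with $K\eta\le c/2$. Then $\gamma\|X\|_*\le K\varepsilon^{a/2}\|d\|$.

It remains to bound (4.2) at $t=k$. Fourier inversion and the Cauchy–Schwarz inequality give

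$$\gamma\|(HX)_k\|\le K\gamma\|X\|_*\Big(\varepsilon^{-1}\int_{-\pi}^\pi\rho^{-a}d\omega\Big)^{1/2}\le K\|d\| .$$

Also $\|D_k\|\le\int_{-\pi}^\pi\|\hat D\|\,d\omega\le K\|d\|$ and $\|E_k\|\le\|E\|\le K\|d\|$. Therefore $e^{\varepsilon k}\|y_k-\bar y\|\le K\|d\|$. □

### 4.2. Rate of convergence of the primal sequence

**Theorem 4.2.** *Suppose that Assumption S holds and that $0\in T(y^*)$. Put $R=\|p-y^*\|$. For $\lambda\ge\gamma/32$, the procedure $\mathrm{FDS}(T,p,\lambda)$ returns a pair with $s\in T(y)$ and*

$$\|y-y^*\|^2+\lambda^2\|s\|^2\le4R^2. \tag{4.4}$$

*It uses at most $K(\lambda/\gamma)^{1/a}$ evaluations of $F$, and no more resolvents of $G$ than that.*

**Proof.** We prove by induction, for all operators satisfying Assumption S, that $s\in T(y)$ and

$$\|y+\lambda s-p\|\le R. \tag{4.5}$$

This implies (4.4), because $y=J_{\lambda T}(y+\lambda s)$, the resolvent is firmly nonexpansive, and $\|y+\lambda s-y^*\|\le2R$.

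If $\lambda\le2\gamma$, then $\lambda L\le2/5$. Since $y^*=J_{\lambda G}(y^*-\lambda F(y^*))$, we have $\|y-y^*\|\le(1+\lambda L)R$. Thus
$$\|y+\lambda s-p\|=\lambda\|F(y)-F(p)\|\le\lambda L(2+\lambda L)R\le R .$$

Now let $\lambda>2\gamma$. After step 1, (4.4) and (4.5) give

$$\|d\|\le\|y_0+\tfrac\lambda2s_0-p\|+\tfrac\lambda2\|s_0\|\le3R .$$

By Theorem 4.1, $\|p'-J_{\lambda T}(p)\|\le R/128$. The point $J_{\lambda T}(p)$ is a zero of the operator in step 3. So (4.4), applied to that step, gives $(\lambda/64)\|s'\|\le R/64$. Since $y+\lambda s-p=\lambda s'$, we obtain (4.5).

Let $W(\lambda)$ be the number of evaluations. It equals $2$ for $\lambda\le2\gamma$. Otherwise, by (3.6),

$$W(\lambda)\le W(\lambda/2)+W(\lambda/64)+K_1(\lambda/\gamma)^{1/a}$$

with $K_1$ depending only on $\theta$. As $a<2$, we have $2^{-1/a}+64^{-1/a}<5/6$. Induction gives $W(\lambda)\le\max\{64,6K_1\}(\lambda/\gamma)^{1/a}$. □

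We can now state the main result.

**Theorem 4.3.** *In problem (P), let $M$ and $N$ be $\theta$-sectorial with $0<\theta<\pi/2$. For every starting point $p$ and every $k\ge2$, FDS with a suitable $\lambda$ makes at most $k$ calls and finds $(x,y,z)$ such that $A^Ty\in M(x)$, $-y\in N(z)$ and*

$$\|x-x^*\|\le K\,\frac{\|A\|}{\sigma}\,\frac{\|p-y^*\|}{k^{1-\theta/\pi}},\qquad \|Ax-z\|\le K\,\frac{\|A\|^2}{\sigma}\,\frac{\|p-y^*\|}{k^{2-2\theta/\pi}} .$$

*The constant $K$ depends only on $\theta$. In particular, if $M$ and $N$ are $n$-cyclically monotone with $n\ge3$, the primal error is $O(k^{-(1-1/n)})$.*

**Proof.** Apply FDS to (D) with $\lambda=\gamma\max\{1,(k/K)^a\}$, where $K$ is the constant of Theorem 4.2. It makes at most $k$ calls, the last of which computes $x=M^{-1}(A^Ty)$. Put $z=Ax-s$ and $R=\|p-y^*\|$.

By (4.4), $\|Ax-z\|\le2R/\lambda$. By (3.1) and (4.4), $\sigma\|x-x^*\|^2\le2R^2/\lambda$. Substituting $\gamma=\eta\sigma/\|A\|^2$ gives both bounds. The last assertion follows from Lemma 2.1(d). □

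**Corollary 4.1.** *Suppose that Assumption S holds and that $F$ is $\mu$-strongly monotone. Put $\kappa=L/\mu$ and let $0<\delta\le1/2$. Restarted FDS reduces the distance to the zero of $F+G$ by the factor $\delta$ using*

$$O\big(\kappa^{\pi/(2\pi-2\theta)}\log(1/\delta)\big)$$

*evaluations of $F$ and resolvents of $G$.*

**Proof.** With $\lambda=4/\mu$, (4.4) gives $\|y-y^*\|\le\|s\|/\mu\le R/2$. Each restart therefore halves the distance, at a cost of $O(\kappa^{1/a})$. □

Taking $G$ to be a normal cone covers variational inequalities. For a 3-cyclically monotone map the dependence on the condition number is $\kappa^{3/4}$. In Example 2.3 with $\vartheta=1/2$ it is $\kappa^{3/5}$. For general monotone maps it is $\kappa$.

### 4.3. Comparison with all deterministic methods

A deterministic method may query arbitrary points, chosen from its earlier answers, and may return any point. In this subsection $\theta\in[0,\pi/2]$ and $a=2-2\theta/\pi\in[1,2]$. The dimension of the hard instances depends on $k$. The construction is a fractional version of Nesterov's chain [19], combined with Nemirovsky's rotation argument [18]. See [21] for related bounds in the convex case.

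**Theorem 4.4.** *Let $k\ge1$ and $R>0$.*

(a) *Fix $\sigma>0$ and the value of $\|A\|$. For every deterministic method making $k$ calls, there is an instance of (P), with $M$ $\theta$-sectorial, $N$ the normal cone of $\{0\}$ and $\|y^*\|=R$, on which its output $\hat x$ satisfies*
$$\|\hat x-x^*\|\ge\frac{\|A\|\,R}{48\,\sigma\,(k+1)^{1-\theta/\pi}} .$$

(b) *Fix $L$ and $\mu$ with $\kappa=L/\mu\ge10$. For every deterministic method making $k$ evaluations, there is an affine, $\theta$-sectorial, $L$-Lipschitz and $\mu$-strongly monotone map $F$, whose zero $y^*$ has norm $R$, on which its output $\hat y$ satisfies*
$$\|\hat y-y^*\|\ge\tfrac R2\exp\big(-2(k+1)(5/\kappa)^{1/a}\big).$$

*If $\theta=\pi/n$, the operators in both parts are $n$-cyclically monotone.*

**Proof.** Let $Z$ be the forward shift on $\ell^2(\{0,1,\dots\})$, with standard basis $\mathbf e_0,\mathbf e_1,\dots$. Define

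$$Q=(I-Z^T)^{a-1}(I-Z),$$

where the power is given by the binomial series. Then $Q\mathbf e_i\in\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_{i+1}\}$. Moreover, $Q$ is the Toeplitz operator with symbol

$$q(\omega)=(1-e^{i\omega})^{a-1}(1-e^{-i\omega})=\varsigma^ae^{i\theta(\pi-\omega)/\pi},\qquad\varsigma=2\sin(\omega/2),\quad0<\omega\le\pi,$$

and $q(-\omega)=\overline{q(\omega)}$. Thus $q\in\Sigma_\theta$, $|q|\le4$ and $\operatorname{Re}q\ge\varsigma^{a+1}/2\ge|q|^2/4$. Every leading $m\times m$ section $Q_m$ is therefore $\theta$-sectorial and $\frac14$-cocoercive, with $\|Q_m\|\le4$.

For $r\in[1/2,1)$, put $\mu=(1-r)^a/r\le1$ and $g=(r^i)_{i\ge0}$. For $i\ge1$,
$$(Qg)_i=-(1-r)^ar^{i-1}=-\mu g_i .$$
Hence $(Q+\mu I)g$ is a nonzero multiple of $\mathbf e_0$. The part of $g$ with indices greater than $k$ has norm $r^{k+1}\|g\|$.

Since $Q+\mu I$ is coercive, the solutions of the finite sections converge to $g$. So there are $m$ and $b$ such that $g'=(Q_m+\mu I)^{-1}b\mathbf e_0$ satisfies

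$$\|g'\|=R,\qquad \Big(\sum_{i>k}(g'_i)^2\Big)^{1/2}\ge\tfrac12r^{k+1}R. \tag{4.6}$$

Let $\mathbb V=\mathbb R^{m+k+1}$, and let $U$ have orthonormal columns $U_0,\dots,U_{m-1}\in\mathbb V$. The map

$$F(y)=UQ_mU^Ty+\mu y-bU_0$$

has the unique zero $y^*=Ug'$.

We choose $U$ while the method runs, starting from any unit vector $U_0$. After the $t$-th query, choose $U_t$, and commit to choosing all later columns, orthogonal to the first $t$ query points. By the banded structure of $Q_m$ below its diagonal, the answer depends only on $U_0,\dots,U_t$. After the output $\hat y$, choose the remaining columns orthogonal to $\hat y$ as well. All answers are consistent with the final $U$, and (4.6) gives

$$\|\hat y-y^*\|\ge\tfrac12r^{k+1}R. \tag{4.7}$$

For (b), scale so that $L=5$. Then $\mu=5/\kappa\le1/2$ equals $(1-r)^a/r$ for some $r\in[1/2,1)$. This $r$ satisfies $1-r\le\mu^{1/a}$ and $r\ge e^{-2(1-r)}$, so (4.7) proves the claim.

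For (a), scale so that $\|A\|=1$ and $\sigma=1/6$. Let $\mathbb E=\mathbb V\times\mathbb V$ and $A(x_1,x_2)=x_1$. Define $M$ through its inverse:

$$M^{-1}(u_1,u_2)=\big(F(u_1)+\sqrt\mu\,u_2,\ \ \sqrt\mu\,u_1+u_2\big).$$

The linear part of this map is the sum of $UQ_mU^T\oplus0$ and a symmetric positive semidefinite matrix of norm $1+\mu\le2$. It is therefore $\theta$-sectorial and $\frac16$-cocoercive. Hence $M$ is $\theta$-sectorial and $\frac16$-strongly monotone.

The dual solution is $y^*$, and $x^*=(0,\sqrt\mu\,y^*)$. A call can be simulated by one evaluation of $F$. Apply (4.7) to $\hat y=\hat x_2/\sqrt\mu$ with $r=k/(k+1)$. Since $r^{k+1}\ge1/4$ and $\mu\ge(k+1)^{-a}$,

$$\|\hat x-x^*\|\ge\tfrac12\sqrt\mu\,r^{k+1}R\ge\frac{R}{8(k+1)^{a/2}} .$$

This proves (a). The last assertion follows from Lemma 2.1(d). □

**Remark 4.1.** Gabay's iteration is $y_{t+1}=J_{\gamma G}(y_t-\gamma Ax_t)$ with $x_t=M^{-1}(A^Ty_t)$. For $\gamma=\sigma/\|A\|^2$, nonexpansiveness of the resolvent and strong monotonicity give

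$$\|y_{t+1}-y^*\|^2\le\|y_t-y^*\|^2-\gamma\sigma\|x_t-x^*\|^2 .$$

The average of $x_0,\dots,x_{k-1}$ thus has error at most $\|A\|\,\|y_0-y^*\|/(\sigma\sqrt k)$. By Theorem 4.4(a) with $\theta=\pi/2$, this is optimal up to an absolute constant for general monotone operators. At $\theta=0$, the same theorem matches the rate of FDPG [5, Theorem 4.1].

**Remark 4.2.** FDS needs $L$ and an upper bound on the angle, but no bound on $\|y^*\|$. Its constants depend on $\theta$ and have not been optimized, and FM stores its past residuals. Our bounds count oracle calls, and the lower bounds do not cover randomized methods. When the objective has an explicit smooth convex part, accelerated primal-dual schemes such as [9] remain the natural choice.

## References

[1] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, in: Proc. Sympos. Pure Math., vol. 18, Part 1, Amer. Math. Soc., 1970, pp. 1–9.

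[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, in: Proc. AISTATS, 2020.

[3] J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel J. Math. 26 (1977) 137–150.

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, 2017.

[5] A. Beck, M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, Oper. Res. Lett. 42 (2014) 1–6.

[6] R.I. Boţ, E.R. Csetnek, A. Heinrich, C. Hendrich, On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems, Math. Program. 150 (2015) 251–279.

[7] L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations 32 (2007) 1245–1260.

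[8] Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017) 113–149.

[9] L. Condat, A. Sadiev, P. Richtárik, A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization, arXiv:2604.09245, 2026.

[10] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in: Proc. COLT, 2020.

[11] M. Eiermann, W. Niethammer, R.S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, Numer. Math. 47 (1985) 505–533.

[12] D. Gabay, Applications of the method of multipliers to variational inequalities, in: M. Fortin, R. Glowinski (Eds.), Augmented Lagrangian Methods, North-Holland, 1983, Chapter IX.

[13] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021) 57–87.

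[14] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139, 2023.

[15] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[16] C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986) 704–719.

[17] R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013) 1092–1125.

[18] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[19] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[20] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, 1993.

[21] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1–35.

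[22] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proc. ICML, 2022.

[23] R.T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966) 497–510.

[24] M.G. Safonov, V.V. Kulkarni, Zames–Falb multipliers for MIMO nonlinearities, Internat. J. Robust Nonlinear Control 10 (2000) 1025–1038.

[25] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, SIAM J. Control Optim. 29 (1991) 119–138.

[26] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.
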